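# Triangle method with bounded retreat from the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method never moves away from a solution. The mirror triangle method is much faster, but its analysis only guarantees that it stays within the initial distance $R$. We ask how fast a method can be if the squared distance from its points to a solution may never rise by more than $\rho^2$. For smooth convex problems of large dimension with unknown optimal value, the best error of a deterministic method after $N$ oracle calls has order
$$\frac{LR^2}{N^2}\sqrt{\frac R\rho},$$
as soon as $N$ exceeds $R/\rho$ by a logarithmic factor. For $N\le R/(4\rho)$ it has order $LR^2/N$. Thus the fast gradient rate requires a retreat comparable with $R$. The retreat can nevertheless be postponed: we give a method of optimal complexity that makes no move away from any solution before it has reached the required accuracy. Both upper bounds hold for the constrained composite minimax problem.

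## 1 Introduction

Tyurin [1] studies a mirror version of the method of similar triangles [2]. His last corollary shows that the method does not leave the ball around a solution whose radius is the initial distance. Inside this ball the method may approach the solution and then move away again. The slower gradient method never does so. We determine what rate is possible between these two cases.

Sequences whose distance to the solutions grows by a summable amount are known as quasi-Fejér sequences [4]. Transient growth of particular momentum methods is estimated in [5, 6], and fast methods with monotone function values are studied in [7, 8]. When the optimal value is known, there is a momentum method for quadratic functions that minimizes the distance to the solution [9], and a fast method for general convex functions in which one auxiliary sequence approaches the solutions monotonically [10]. We have not found in the literature the complexity of minimization under a bound on the retreat of *all* points at which the oracle is called.

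Section 2 gives the definitions and the basic step. Section 3 describes a triangle method that brakes when its momentum becomes unreliable. Section 4 derives the upper bounds from it, and Section 5 proves the lower bounds.

## 2 The triangle step

The norm on $\mathbb R^n$ is Euclidean throughout. We consider the minimax problem of [1]:
$$f(x)=\max_{j=1,\dots,M}f_j(x)+h(x)\to\min_{x\in Q}.\tag{1}$$
We assume the following.

1. $Q$ is closed and convex, and $h$ is convex and continuous on $Q$.
2. Each $f_j$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient there.
3. Some solution lies within distance $R$ of the starting point $z_0\in Q$.

The optimal value is denoted by $f_*$. One oracle call returns the values and gradients of all $f_j$ at a point. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to positive absolute constants.

**Definition 1.** A *method* is a deterministic rule that knows $z_0,L,R,Q,h$, but not $f_*$. It calls the oracle at points $z_0,\dots,z_{N-1}$ and returns a point $z_N$. The sequence $z_0,\dots,z_N$ is its *path*.

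**Definition 2.** A method has *retreat at most $\rho$* if, for every problem (1) and every solution $x_*$ with $\|z_0-x_*\|\le R$,
$$\|z_k-x_*\|^2\le\|z_j-x_*\|^2+\rho^2\qquad\text{for all } j<k.\tag{2}$$
For a fixed solution $x_*$, the *loss* of a move from $z$ to $z'$ is $(\|z'-x_*\|^2-\|z-x_*\|^2)_+$.

If the losses along the path sum to at most $\rho^2$, then (2) holds. The gradient method has retreat $0$ and error at most $LR^2/(2N)$. The basic method of [1] has retreat at most $R$ and error $O(LR^2/N^2)$.

**Definition 3.** For $x\in Q$ we write $p\in\partial_\delta f(x)$ if $f(z)\ge f(x)-\delta+\langle p,z-x\rangle$ for all $z\in Q$.

This inclusion implies $\delta\ge0$ and
$$f(x)-f_*\le\delta+\|p\|\,\|x-x_*\|.\tag{3}$$

The *gradient step* of size $\sigma$ from a point $y\in\mathbb R^n$ is
$$T_\sigma(y)=\operatorname*{argmin}_{x\in Q}\Big\{\max_j\,[f_j(y)+\langle\nabla f_j(y),x-y\rangle]+h(x)+\frac{\|x-y\|^2}{2\sigma}\Big\}.$$
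The following property is standard; see [3, Section 2.3].

**Lemma 1.** *Let $0<\sigma\le1/L$ and $x'=T_\sigma(y)$. Then for all $z\in Q$*
$$f(x')+\frac{\|x'-z\|^2}{2\sigma}\le f(z)+\frac{\|y-z\|^2}{2\sigma}.\tag{4}$$
*In particular, a gradient step has zero loss.*

Our algorithms consist of gradient steps and the following step.

> **Triangle step.**
>
> **Given:** $x\in Q$, $p\in\mathbb R^n$, $\theta\in(0,1/2]$, $\sigma\in(0,1/L]$.
> $$y=x-\frac{\sigma(1-\theta)}{\theta}\,p,\qquad x'=T_\sigma(y),\qquad g=\frac{y-x'}{\sigma},\qquad p'=(1-\theta)p+\theta g.$$
> The points $y$ and $x'$ are added to the path, in this order.

**Remark 1.** Put $u=x-\sigma(1-\theta)p/\theta^2$ and $u'=u-\sigma g/\theta$. Then $y=(1-\theta)x+\theta u$ and $x'=(1-\theta)x+\theta u'$. For a smooth unconstrained problem this is the step of [1], with similarity ratio $\alpha_{k+1}/A_{k+1}=\theta$. We store $p$ instead of $u$ because $p$ is an approximate subgradient.

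**Lemma 2.** *Let $p\in\partial_\delta f(x)$, and put $E=\sigma\|p\|^2/(2\theta^2)$, $E'=\sigma\|p'\|^2/(2\theta^2)$. Then $x'=x-\sigma p'/\theta$, and:*

* (a) $f(x')\le f(x)+(1-\theta)^2E-E'$;
* (b) $p'\in\partial_{\delta'}f(x')$ *with* $\delta'=(1-\theta)\delta+(1-2\theta)(E-E')+\theta^2E$;
* (c) $p\in\partial_{\delta''}f(x')$ *with* $\delta''=\delta+(1-\theta)(E-E')+\theta^2E$;
* (d) $p'\in\partial_{\delta+\theta E}f(x)$;
* (e) *for every solution, the loss of the move from $x$ to $y$ is at most* $\frac{2\sigma}{\theta}\big(\delta+\theta E-(f(x)-f_*)\big)_+$.

Both lemmas are proved in Appendix A.

## 3 Triangle method with adaptive braking

By Lemma 2(e), momentum is safe as long as the error $\delta$ is small. By Lemma 2(b), a decrease of the kinetic energy $E$ is converted into error. To be fast, we need $E$ to be about $\beta$ times larger than the permitted error, where $\beta$ may be large. We therefore make the step size proportional to the unused part $\kappa_k\eta$ of the permitted error $2\eta$.

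> **Algorithm 1.**
>
> **Given:** $x_0\in Q$, a vector $p_0$, and numbers $\eta>0$, $\Gamma>0$, $\beta\ge1$.
>
> **Step 0:**
> $$\theta=\min\Big\{\frac{\Gamma}{\sqrt{2L\eta\beta}},\frac1{300\beta}\Big\},\qquad\sigma=\frac{2\theta^2\eta\beta}{\Gamma^2},\qquad\kappa_0=1.\tag{5}$$
>
> **Step $k+1$:** If $\|p_k\|\le\Gamma$, return $(x_k,p_k)$. Otherwise make the triangle step from $(x_k,p_k)$ with parameters $\theta$ and $\sigma_k=\kappa_k\sigma$. Denote its result by $(x',p')$ and put
> $$\xi=\beta\,\frac{\|p_k\|^2-\|p'\|^2}{\Gamma^2}.$$
>
> **A.** If $\xi<-\theta/12$, put $x_{k+1}=x'$, $p_{k+1}=p_k$, $\kappa_{k+1}=\min\{1,\kappa_k(1+\theta/24)\}$.
>
> **B.** If $-\theta/12\le\xi\le1/2$, put $x_{k+1}=x'$, $p_{k+1}=p'$, $\kappa_{k+1}=\min\{1,\kappa_k(1-\xi+\theta/2)\}$.
>
> **C.** If $\xi>1/2$, put $w_0=x'$ and add the points $w_i=T_{\sigma_k}(w_{i-1})$ to the path. Stop at the first $i\ge1$ with $f(w_i)\le f(x_k)+\kappa_k\eta/4$. Put $x_{k+1}=w_i$, $p_{k+1}=p'$, $\kappa_{k+1}=\kappa_k/2$.

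**Remark 2.** We always have $0<\kappa_k\le1$ and $\sigma_k\le1/L$. Case B is the ordinary step. In case A the new direction is noticeably longer than the old one and is discarded. In case C the step may have raised the function by much more than $\eta$. Returning to $x_k$ could incur a loss, so the value is repaired by gradient steps.

We use the notation
$$W_k=\frac{\beta\|p_k\|^2}{\Gamma^2},\qquad r_k=\frac{f(x_k)-f_*}{\eta}+\kappa_k,\qquad\Phi_k=\ln\frac1{\kappa_k}+2W_k+\frac{2r_k}{\beta}.$$
All three terms of $\Phi_k$ are nonnegative.

**Lemma 3.** *Suppose that*
$$p_0\in\partial_\eta f(x_0),\qquad\|p_0\|\le3\Gamma,\qquad f(x_0)-f_*\le\beta^2\eta.\tag{6}$$
*Then every step of Algorithm 1 that does not return satisfies:*

1. $p_{k+1}\in\partial_{(2-\kappa_{k+1})\eta}f(x_{k+1})$;
2. $r_{k+1}\le r_k-\kappa_k\theta\beta/2$;
3. $\Phi_{k+1}\le\Phi_k-\theta/48$.

*In case C we also have $\Phi_{k+1}\le\Phi_k-1/4$, and there are at most $44\beta+1$ gradient steps.*

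*Proof.* By (6), $\Phi_0\le18\beta+2(\beta^2+1)/\beta\le22\beta$. By induction we may assume that $\Phi_k\le22\beta$ and that $p_k\in\partial_\delta f(x_k)$ with $\delta=(2-\kappa_k)\eta$.

We drop the index $k$. In the notation of Lemma 2,
$$E=\kappa\eta W,\qquad E-E'=\kappa\eta\xi,\qquad\beta<W\le11\beta,\qquad\theta W\le\tfrac1{27}.\tag{7}$$
Lemma 2(a) gives
$$f(x')-f(x)\le\kappa\eta(\xi-\theta\beta).\tag{8}$$

*Claims 1 and 2 in case A.* By Lemma 2(c), the error of $p$ at $x'$ is at most
$$\delta+\kappa\eta\theta\Big(-\frac{1-\theta}{12}+\frac1{27}\Big)\le\delta-\frac{\kappa\eta\theta}{24}\le(2-\kappa_{k+1})\eta.$$
By (8), $r_{k+1}-r_k\le\kappa\theta(-\beta+1/24)\le-\kappa\theta\beta/2$.

*Claims 1 and 2 in case B.* By Lemma 2(b), the error of $p'$ at $x'$ is at most
$$(1-\theta)\delta+\kappa\eta\big((1-2\theta)\xi+\theta^2W\big)\le_{①}\delta+\kappa\eta\Big(\xi-\theta+\frac{\theta^2}6+\frac\theta{27}\Big)\le\delta+\kappa\eta\Big(\xi-\frac\theta2\Big)\le(2-\kappa_{k+1})\eta.$$

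① follows from $\delta\ge\kappa\eta$, $\xi\ge-\theta/12$ and (7).

By (8), $r_{k+1}-r_k\le\kappa(\xi-\theta\beta)+\kappa(\theta/2-\xi)\le-\kappa\theta\beta/2$.

*Case C.* We have $\|w_0-x\|^2/(2\sigma_k)=E'\le E$. Apply (4) with $z=x$. Every gradient step that fails the test lowers $\|w_i-x\|^2/(2\sigma_k)$ by more than $\kappa\eta/4$. So at most $4W\le44\beta$ steps fail, and the last point $w$ satisfies
$$f(w)-f(x)\le\frac{\kappa\eta}4,\qquad f(w)-f(x)+\frac{\|w-x\|^2}{2\sigma_k}\le E.\tag{9}$$
By Lemma 2(d), the error of $p'$ at $w$ is at most
$$\begin{aligned}\delta+\theta E+f(w)-f(x)+\langle p',x-w\rangle&\le_{①}\delta+2\theta E+f(w)-f(x)+\theta\frac{\|w-x\|^2}{2\sigma_k}\\&\le_{②}\delta+3\theta E+\frac{\kappa\eta}4\le_{③}\delta+\frac{\kappa\eta}2=(2-\kappa_{k+1})\eta.\end{aligned}$$

① follows from $\langle p',x-w\rangle\le\theta E'+\theta\|w-x\|^2/(2\sigma_k)$.

② combines the inequalities (9) with weights $1-\theta$ and $\theta$.

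③ follows from (7).

Moreover, $r_{k+1}-r_k\le\kappa/4-\kappa/2\le-\kappa\theta\beta/2$ and $\Phi_{k+1}-\Phi_k\le\ln2-2\xi<-1/4$. This proves all claims in case C.

*Claim 3 in cases A and B.* By claim 2, the last term of $\Phi$ decreases by at least $\kappa\theta$.

If $\kappa_{k+1}=1$, then $\kappa\ge1/2$. The first term of $\Phi$ does not increase, and the second increases by at most $\theta/6$. The total change is at most $-\theta/3$.

Now let $\kappa_{k+1}<1$. In case A the change is at most $-\ln(1+\theta/24)\le-\theta/48$. In case B put $\nu=\xi-\theta/2\in[-7\theta/12,1/2]$. The change is at most
$$-\ln(1-\nu)-2\nu-\theta.$$
For $\nu\ge0$ this is at most $-\theta$. For $\nu<0$ it is at most $\frac32|\nu|-\theta\le-\theta/8$. ∎

**Lemma 4.** *Under (6), Algorithm 1 returns a pair with $p\in\partial_{2\eta}f(x)$ and $\|p\|\le\Gamma$ after*
$$O\Big(\beta^2+\beta^{3/2}\frac{\sqrt{L\eta}}{\Gamma}\Big)$$
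*oracle calls. For every solution the total loss is at most $48\eta^2/\Gamma^2$. A move with positive loss starts at a point $x_k$ with $f(x_k)-f_*<2\eta$.*

*Proof.* We have $0\le\Phi_k\le22\beta$. By Lemma 3 there are $O(\beta/\theta)$ steps, and at most $88\beta$ of them fall under case C. Their inner loops need $O(\beta^2)$ calls in total. Substituting (5) gives the number of calls.

Only the moves from $x_k$ to $y$ can have positive loss. By (7), $\delta+\theta E\le2\eta$. So, by Lemma 2(e), a positive loss requires $f(x_k)-f_*<2\eta$, and hence $r_k<3$. This loss is at most
$$\frac{4\kappa_k\sigma\eta}{\theta}=8\kappa_k\theta\beta\,\frac{\eta^2}{\Gamma^2}\le16(r_k-r_{k+1})\frac{\eta^2}{\Gamma^2}.$$
The sequence $r_k$ is decreasing and nonnegative. Summing over the steps with $r_k<3$ gives the bound. ∎

To apply Algorithm 1 again with smaller $\eta$ and $\Gamma$, we first have to reduce the error of the subgradient. Triangle steps of constant size are enough for this.

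> **Algorithm 2.**
>
> **Given:** $x_0\in Q$, a vector $p_0$, and numbers $\eta>0$, $\Gamma>0$.
>
> **Step 0:** Take $\theta,\sigma$ from (5) with $\beta=1$, and put $\delta_0=4\eta$.
>
> **Step $k+1$:** If $\delta_k\le\eta$, return $(x_k,p_k)$. Otherwise let $(x_{k+1},p_{k+1})$ be the result of the triangle step from $(x_k,p_k)$. Let $\delta_{k+1}$ be the number $\delta'$ of Lemma 2(b) for $\delta=\delta_k$.

**Lemma 5.** *Let $p_0\in\partial_{4\eta}f(x_0)$ and $\|p_0\|\le2\Gamma$. Algorithm 2 returns a pair with $p\in\partial_\eta f(x)$ and $\|p\|\le3\Gamma$ after $O(1+\sqrt{L\eta}/\Gamma)$ oracle calls. For every solution the total loss is at most $512\eta^2/\Gamma^2$. A move with positive loss starts at a point $x_k$ with $f(x_k)-f_*<8\eta$.*

*Proof.* By Lemma 2(b), $p_k\in\partial_{\delta_k}f(x_k)$, so $\delta_k\ge0$. Put $E_k=\eta\|p_k\|^2/\Gamma^2$ and $U_k=\delta_k+(1-2\theta)E_k$. Then $U_0\le8\eta$.

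If $U_k\le8\eta$, then $E_k\le9\eta$, that is, $\|p_k\|\le3\Gamma$. If also $\delta_k>\eta$, then
$$U_{k+1}=U_k-\theta\delta_k+\theta^2E_k\le U_k-\theta\eta/2.$$
Hence $U_k\le8\eta$ throughout, and there are at most $16/\theta$ triangle steps.

Since $\delta_k+\theta E_k\le U_k$, Lemma 2(e) shows that the loss of a step is zero when $f(x_k)-f_*\ge8\eta$. In every case it is at most $16\sigma\eta/\theta=32\theta\eta^2/\Gamma^2$. ∎

## 4 Triangle method with bounded retreat

We now halve the bound on the subgradient repeatedly. The number $\rho_s$ determines how much loss is allowed at stage $s$.

> **Algorithm 3.**
>
> **Given:** $z_0$, an accuracy $\varepsilon>0$, an integer $S\ge0$, and numbers $\rho_0\ge\dots\ge\rho_S>0$. With $\Gamma_s=2^s\varepsilon/(4R)$ and $\eta_s=\rho_s\Gamma_s$, they must satisfy
> $$600\sum_{s=0}^S\rho_s^2\le R^2,\qquad L\rho_S\le\Gamma_S.\tag{10}$$
>
> **Initial step:** Starting from $z_0$, make gradient steps of size $1/L$ until a step from some $y$ to $x=T_{1/L}(y)$ has length at most $\rho_S$. Put $p=L(y-x)$.
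>
> **Stages $s=S,S-1,\dots,0$:** Apply Algorithm 2 and then Algorithm 1 to the current pair $(x,p)$, with $\eta=\eta_s$, $\Gamma=\Gamma_s$ and, in Algorithm 1, $\beta=\sqrt{1+6R/\rho_s}$.
>
> Return $x$.

**Lemma 6.** *Algorithm 3 returns $x\in Q$ with $f(x)-f_*\le\varepsilon$ after*
$$O\Bigg(\sum_{s=0}^S\bigg[\frac R{\rho_s}+2^{-s/2}\Big(\frac R{\rho_s}\Big)^{1/4}\sqrt{\frac{LR^2}\varepsilon}\bigg]\Bigg)\tag{11}$$
*oracle calls. For every solution the total loss is at most $600\sum_s\rho_s^2$. A move with positive loss belongs to some stage $s$ and starts at a point $x\in Q$ with $f(x)-f_*<8\eta_s$.*

*Proof.* By (4) with $z=y$, an initial gradient step of length $d$ lowers $f$ by at least $Ld^2/2$. Summing (4) with $z=x_*$ then shows that the error after $m$ such steps is at most $LR^2/(2m)$. Hence one of the next $m$ steps has length at most $R/m$. The initial step thus takes at most $2\lceil R/\rho_S\rceil$ gradient steps and has no loss.

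For its last gradient step, (4) says that $p\in\partial_\delta f(x)$ with $\delta=\|p\|^2/(2L)$. By (10), $\|p\|\le\Gamma_S$ and $\delta\le\eta_S$.

We show by induction that stage $s$ starts with $p\in\partial_{4\eta_s}f(x)$ and $\|p\|\le2\Gamma_s$, and that its loss is at most $600\rho_s^2$. Take a solution with $\|z_0-x_*\|\le R$.

Lemma 5 applies at the start of the stage. When Algorithm 2 ends, the loss accumulated since $z_0$ is at most $R^2$ by (10), so $\|x-x_*\|\le2R$. By (3),
$$f(x)-f_*\le\eta_s+6R\Gamma_s=\beta^2\eta_s.$$
Thus (6) holds and Lemma 4 applies. The loss of the stage is at most $(512+48)\rho_s^2$. The stage ends with $p\in\partial_{2\eta_s}f(x)$ and $\|p\|\le\Gamma_s$. For $s\ge1$ we have $2\eta_s\le4\eta_{s-1}$ and $\Gamma_s=2\Gamma_{s-1}$, which completes the induction.

After stage $0$, (3) gives $f(x)-f_*\le2\eta_0+2R\Gamma_0\le4R\Gamma_0=\varepsilon$.

Finally, $\beta^2=O(R/\rho_s)$ and $\sqrt{L\eta_s}/\Gamma_s=\sqrt{L\rho_s/\Gamma_s}$. By Lemmas 4 and 5, stage $s$ needs $O\big(R/\rho_s+(R/\rho_s)^{1/4}\sqrt{LR/\Gamma_s}\big)$ calls. This gives (11). ∎

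**Theorem 1.** *Let $0<\rho\le R$ and $\varepsilon>0$. There is a method that finds an $\varepsilon$-solution of (1) in*
$$O\Bigg(\sqrt{\frac{LR^2}\varepsilon}\Big(\frac R\rho\Big)^{1/4}+\frac R\rho\ln^{3/2}\frac{2R}\rho\Bigg)$$
*oracle calls and has total loss at most $\rho^2$ for every solution. In particular, its retreat is at most $\rho$.*

*Proof.* Put $K=LR^2/\varepsilon$ and $P=R/\rho$. In Algorithm 3 take
$$S=\lceil\log_2(1+4K/P)\rceil,\qquad\rho_s=\frac\rho{50}\sqrt{\frac1{S+1}+2^{-s}}.$$
Then $600\sum_s\rho_s^2\le\rho^2$ and $\Gamma_S\ge L\rho$, so (10) holds.

We have $R/\rho_s\le50P\min\{\sqrt{S+1},2^{s/2}\}$. Hence (11) is $O\big(P(S+1)^{3/2}+\sqrt K\,P^{1/4}\big)$. It remains to note that
$$S+1=O\big(\ln(2P)+\ln(1+KP^{-3/2})\big),\qquad P\ln^{3/2}(1+KP^{-3/2})=O\big(\sqrt K\,P^{1/4}\big),$$
where the second estimate uses $\ln^{3/2}(1+u)=O(\sqrt u)$. ∎

**Theorem 2.** *Let $0<\varepsilon\le LR^2$. There is a method that finds an $\varepsilon$-solution of (1) in $O(\sqrt{LR^2/\varepsilon})$ oracle calls and has the following property. Whenever a point $z_k$ of its path is not an $\varepsilon$-solution,*
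$$\|z_{k+1}-x_*\|\le\|z_k-x_*\|\qquad\text{for every solution }x_*.$$

*Proof.* Let $S$ be the least integer with $4^S\ge K=LR^2/\varepsilon$, and take $\rho_s=2^{-s}R/50$. Then (10) holds, and $\eta_s=\varepsilon/200$ for all $s$. By Lemma 6, a move with positive loss starts at an $\varepsilon$-solution. The number of calls is
$$O\Big(\sum_{s=0}^S\big[2^s+2^{-s/4}\sqrt K\big]\Big)=O(\sqrt K).\qquad∎$$

## 5 Lower bounds for methods with bounded retreat

In this section $M=1$, $h=0$, $Q=\mathbb R^n$ and $z_0=0$. In the proofs we rescale so that $L=1$. Our functions are Moreau envelopes [18] of convex functions $F:\mathbb R^n\to\mathbb R$:
$$f(y)=\min_x\Big\{F(x)+\frac12\|x-y\|^2\Big\}.$$
Let $\pi(y)$ be the minimizing point. We use two standard facts.

1. The function $f$ is convex, and its gradient $y-\pi(y)\in\partial F(\pi(y))$ is $1$-Lipschitz. It has the same minimizers and minimal value as $F$, and $f(y)\ge F(\pi(y))$.
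2. If $\widetilde F\ge F$ is convex and $\widetilde F(\pi(y))=F(\pi(y))$, then $\pi(y)$ is also the minimizing point for $\widetilde F$. The two envelopes therefore give the same oracle answer at $y$.

Fix a method with retreat at most $\rho$, and write $\pi_i=\pi(z_i)$. The first lemma says that the method must treat every point lower than all the $\pi_i$ as a possible solution.

**Lemma 7.** *Run the method on the envelope of $F$. If $\|z\|\le R$ and $F(z)<F(\pi_i)$ for all $i<k$, then $\|z_k-z\|^2\le\|z_j-z\|^2+\rho^2$ for all $j<k$.*

*Proof.* Put $\widetilde F(x)=\max\{F(x),F(z)+\gamma\|x-z\|\}$. For small $\gamma>0$ this function equals $F$ at $\pi_0,\dots,\pi_{k-1}$. By fact 2, the method produces the same points $z_0,\dots,z_k$ on the envelope of $\widetilde F$. The only minimizer of that envelope is $z$, so (2) applies. ∎

Fix a unit vector $e$ and put $t(x)=\langle x,e\rangle$.

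**Theorem 3.** *Let $N\le R/(4\rho)$. In every dimension, for every method with retreat at most $\rho$, there is a problem with*
$$f(z_N)-f_*\ge\frac{3LR^2}{64N}.$$

*Proof.* Take $s=R/(8N)$ and $F(x)=\max\{-s\,t(x),-sR\}$. Then $t(\pi_i)\le t(z_i)+s$.

Let $0=j_0<j_1<\dots$ be the indices at which $t(z_j)$ exceeds all its earlier values. Write $z_{j_r}=\tau_re+v_r$ with $v_r\perp e$.

Suppose that $\tau_r\le R/2$ and that $j_{r+1}$ exists. Apply Lemma 7 with $j=j_r$, $k=j_{r+1}$ and $z=(\tau_r+b)e$, and let $b\downarrow s$. We get
$$(\tau_{r+1}-\tau_r-s)^2+\|v_{r+1}\|^2-\|v_r\|^2\le s^2+\rho^2.$$
If this holds for all $r<m$, then summation and the Cauchy–Schwarz inequality give $\tau_m\le m(2s+\rho)\le R/2$. By induction, $t(z_N)\le R/2$. Hence $f(z_N)-f_*\ge s(R/2-s)\ge3R^2/(64N)$. ∎

For larger $N$ we use a valley along $e$ whose walls point in many orthogonal directions. Each oracle call reveals at most one new wall. If the method catches up with the walls it has not seen, then there are lower points slightly behind it and to one side. Lemma 7 then prevents it from continuing forward.

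Rescale so that $L=1$ and $R=3$, and assume for now that
$$\frac1{2N}\le\rho\le\frac1{2000^2}.\tag{12}$$
Put
$$\omega=\sqrt\rho,\qquad\Delta=\frac1{2N},\qquad s=10^{-5}\frac{\Delta^2}\omega,\qquad G=\sqrt{s\Delta\omega},\qquad H=25s\rho,\qquad a_i=6\omega+i\Delta.$$
Then $2s\le\rho\le\omega/2000$, $\Delta\le\omega$ and $a_N\le1$. Define
$$\psi_a(t)=\frac s2\big[(2-t)^2-(t-a)^2\big],\qquad\psi(t)=\max_{0\le a\le2}\psi_a(t).$$
For $0\le a\le2$ the function $\psi_a$ is affine, with slope $-s(2-a)\in[-2s,0]$. The function $\psi$ is nonnegative and nonincreasing, and it equals $\frac s2(2-t)^2$ on $[0,2]$.

For orthonormal vectors $e_0,\dots,e_N$ orthogonal to $e$, put
$$F_k(x)=\max\Big\{\psi(t(x))-H,\ \max_{0\le i\le k}\big[\psi_{a_i}(t(x))+G\langle x,e_i\rangle\big]\Big\},\qquad F=F_N.$$
The minimum of $F$ is $-H$, and it is attained at $2e$.

We choose the vectors $e_k$ while the method runs. Call $k$ *bad* if $t(z_k)>a_k-2\omega$. As long as no bad index has occurred, choose $e_k$ orthogonal to $z_0,\dots,z_k$, and answer the call at $z_k$ using the envelope of $F_k$. At the first bad index $\bar k$, choose all remaining vectors orthogonal to $z_0,\dots,z_{\bar k}$ and stop. These choices are possible when $n\ge2N+2$.

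**Lemma 8.** *All answers given are correct for the envelope of $F$. For each answered call,*
$$t(\pi_k)\le t(z_k)+2s,\qquad\langle\pi_k,e_i\rangle=0\quad(i>k).\tag{13}$$

*Proof.* Let $\pi_k$ be the minimizing point for $F_k$. Since $z_k-\pi_k\in\partial F_k(\pi_k)$, we have (13) and $\langle\pi_k,e_k\rangle\ge-G$.

As $k$ is not bad, $t=t(\pi_k)\le a_k-\omega$. For $i>k$,
$$\psi_{a_k}(t)-\psi_{a_i}(t)=\frac s2(a_i-a_k)(a_i+a_k-2t)\ge s\Delta\omega=G^2.$$
So at $\pi_k$ the affine piece with index $i$ does not exceed the piece with index $k$. Hence $F(\pi_k)=F_k(\pi_k)$, and fact 2 applies. ∎

**Lemma 9.** *None of the indices $0,\dots,N$ is bad.*

*Proof.* Suppose that $\bar k$ is the first bad index, and put $a=a_{\bar k}$. By Lemma 8, $z_0,\dots,z_{\bar k}$ is the beginning of the path on the envelope of $F$.

Put $j_0=0$, and write $z_{j_r}=\tau_re+v_r$ with $v_r\perp e$. Let $j_{r+1}$ be the least index $j\le\bar k$ with $t(z_j)>\tau_r+\rho$. Let $j_m$ be the last index defined in this way. Then
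$$\tau_m>a-3\omega,\qquad0\le\tau_r\le a-2\omega\quad(r<m).\tag{14}$$

Let $r<m$ and $i<j_{r+1}$. By (13), $t(\pi_i)\le\tau_r+2\rho$ and $\pi_i\perp e_{\bar k}$. Consequently,
$$F(\pi_i)\ge\max\{\psi(\tau_r+2\rho)-H,\ \psi_a(\tau_r+2\rho)\}.\tag{15}$$

Call a pair $(b,\zeta)$ with $\zeta\perp e$ *admissible for $r$* if the point $z=(\tau_r+b)e+\zeta$ has norm at most $3$ and $F(z)$ is less than the right side of (15). Put $d_r=\tau_{r+1}-\tau_r>\rho$. For an admissible pair, Lemma 7 gives
$$\|v_{r+1}-\zeta\|^2-\|v_r-\zeta\|^2\le\rho^2+b^2-(d_r-b)^2\le2bd_r.\tag{16}$$

*Step 1: possible solutions ahead of the method.* Consider the cone
$$\mathcal C=\{\zeta\perp e:\ \langle\zeta,e_i\rangle\le0\text{ for all }i\}.$$
If $\zeta\in\mathcal C$ and $\|\zeta\|\le1$, then $(28\rho,\zeta)$ is admissible for every $r<m$. Indeed, $\tau_r+28\rho\le1$ and $\psi'\le-s$ on $[0,1]$, so
$$F(z)\le\psi(\tau_r+28\rho)\le\psi(\tau_r+2\rho)-26s\rho<\psi(\tau_r+2\rho)-H.$$

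Fix $r<m$. Put $v_r^+=\sum_i\langle v_r,e_i\rangle_+e_i$ and $v_r^-=v_r-v_r^+$. Then $v_r^-\in\mathcal C$ and $\|v_r^-\|\le\|v_r\|$.

Take $\zeta=-v_r^+/\|v_r^+\|$, or $\zeta=0$ if $v_r^+=0$. Summing (16) over the indices less than $r$ and using $v_0=0$, we get
$$\|v_r\|^2+2\|v_r^+\|\le56\rho\,\tau_r\le56\rho.$$
Hence
$$\|v_r\|\le1,\qquad\|v_r^+\|\le28\rho.\tag{17}$$
The first inequality of (16), applied with $\zeta=v_r^-$, now gives $(d_r-28\rho)^2\le(1+2\cdot28^2)\rho^2$. Therefore $d_r\le68\rho\le\omega$ for all $r<m$.

*Step 2: possible solutions behind the method.* Let $q$ be the first index with $\tau_q\ge a-5\omega$. It exists by (14), and $q\ge1$ because $a\ge6\omega$. Since $d_{q-1}\le\omega$, we have $\tau_q\le a-4\omega$. So $q<m$ and $\tau_m-\tau_q\ge\omega$.

Put
$$I=\{i:\ a-14\omega<a_i<a+8\omega\},\qquad\zeta=v_q^--\frac HG\sum_{i\in I}e_i\in\mathcal C.$$
Since $|I|\le23\omega/\Delta$,
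$$\frac{H^2|I|}{G^2}\le\frac{625\cdot23\,s\rho^2}{\Delta^2}\le0.15\,\rho\omega.$$
Together with (17), this gives $\|\zeta\|\le2$ and
$$\|v_q-\zeta\|^2\le2(28\rho)^2+0.3\,\rho\omega<2\rho\omega.\tag{18}$$

We claim that $(-\rho,\zeta)$ is admissible for all $q\le r<m$. Put $t=\tau_r-\rho$. Then $t\in[a-6\omega,a]\subset[0,1]$, so $\|te+\zeta\|\le3$.

At the point $te+\zeta$, an affine piece with $i\in I$ is at most $\psi(t)-H$, because $G\langle\zeta,e_i\rangle\le-H$. For $i\notin I$ we have $|a_i-t|\ge8\omega$, so that piece is at most $\psi(t)-32s\rho$. Thus
$$F(te+\zeta)=\psi(t)-25s\rho<_{①}\psi_a(t)-6s\rho\le_{②}\psi_a(\tau_r+2\rho).$$

① holds because $\psi(t)-\psi_a(t)=\frac s2(a-t)^2\le18s\rho$.

② holds because the slope of $\psi_a$ is at least $-2s$.

This proves the claim. Summing (16) with $b=-\rho$ over $q\le r<m$ gives
$$0\le\|v_m-\zeta\|^2\le\|v_q-\zeta\|^2-2\rho\omega,$$
which contradicts (18). ∎

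**Theorem 4.** *Let $0<\rho\le R$, $N\ge1$ and $n\ge2N+3$. For every method with retreat at most $\rho$ there is a problem with*
$$f(z_N)-f_*\ge c\,\frac{LR^2}{N^2}\sqrt{\min\Big\{\frac R\rho,N\Big\}}.$$

*Proof.* Rescale so that $L=1$ and $R=3$. Replace $\rho$ by $\max\{\rho,1/(2N)\}$. This only weakens the condition on the method, and it does not change $\min\{R/\rho,N\}$.

If (12) now holds, Lemmas 8 and 9 give a function $F$ for which $t(z_N)\le1-2\omega$. Then $t(\pi(z_N))\le1$, and
$$f(z_N)-f_*\ge F(\pi(z_N))+H\ge\psi(1)=\frac s2=\frac{10^{-5}}{8N^2\sqrt\rho}.$$

If (12) fails, then $\min\{R/\rho,N\}$ is bounded by an absolute constant. In this case we use Nemirovsky's bound [14], in the form (1.1) of [15]. It states that for $n\ge2N+3$ every deterministic method with $N$ oracle calls has worst-case error at least $LR^2/(2(2N+1)^2)$ on convex quadratic functions. ∎

**Corollary 1.** *Let $\varepsilon_N(\rho)$ be the best error that methods with $N$ oracle calls and retreat at most $\rho\le R$ can guarantee for problem (1), uniformly in the dimension. Then*
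$$\varepsilon_N(\rho)\asymp\begin{cases}\dfrac{LR^2}{N},&N\le\dfrac R{4\rho},\\[3mm]\dfrac{LR^2}{N^2}\sqrt{\dfrac R\rho},&N\ge C\,\dfrac R\rho\ln^{3/2}\dfrac{2R}\rho.\end{cases}$$

*Proof.* The first line follows from Theorem 3 and the rate of the gradient method. The second follows from Theorems 1 and 4. ∎

**Remark 3.** By Theorem 4, a method with error $O(LR^2/N^2)$ must have retreat of order at least $R$ when $N$ is large. So the bound $\rho\le R$ that follows from [1] cannot be improved in order by changing the method.

**Remark 4.** Take $\rho=RN^{-\lambda}$ with a fixed $\lambda$, and let $N$ grow. For $0\le\lambda<1$ the optimal rate is $N^{-2+\lambda/2}$. For $\lambda>1$ it is $N^{-1}$. The exponent thus jumps from $3/2$ to $1$ at $\lambda=1$.

**Remark 5.** Theorems 2 and 4 are consistent. The method of Theorem 2 retreats only from points that are already $\varepsilon$-solutions. It does not know $f_*$, so it cannot recognize the first such point and stop there.

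## 6 Conclusion

We have found the cost of limiting the retreat of a fast gradient method to $\rho$. The number of oracle calls is multiplied by $(R/\rho)^{1/4}$, and no acceleration is possible during the first $R/(4\rho)$ calls. Forbidding all retreat until the required accuracy is reached costs only a constant factor. The upper bounds control the sum of all losses, for every solution of the minimax problem. The lower bounds use condition (2) only on smooth unconstrained problems with a unique solution.

Several of our tools are known. Averaging subgradients while tracking their error comes from aggregate bundle methods [11]. Choosing orthogonal directions against the method and smoothing a maximum of affine functions are the techniques of [12, 13]. The function in Theorem 3 is of Huber type, as in [16, 17]. To our knowledge, the braking rule of Algorithm 1 and the argument of Lemma 9 are new.

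Corollary 1 locates the transition between the two rates only up to the factor $\ln^{3/2}(2R/\rho)$. Our methods use the Euclidean norm and may call the oracle outside $Q$; general prox-functions are not covered. The lower bounds concern deterministic methods that are not given $f_*$.

## A Proofs for the triangle step

*Proof of Lemma 1.* Let $l(x)=\max_j[f_j(y)+\langle\nabla f_j(y),x-y\rangle]+h(x)$ and $g=(y-x')/\sigma$. For $z\in Q$,
$$f(z)\ge_{①}l(z)\ge_{②}l(x')+\langle g,z-x'\rangle\ge_{③}f(x')-\frac\sigma2\|g\|^2+\langle g,z-x'\rangle.\tag{19}$$

① is convexity of the $f_j$.

② is the optimality condition for $x'$.

③ uses the Lipschitz gradients and $\sigma L\le1$.

Substituting $y=x'+\sigma g$ shows that the resulting inequality is the same as (4). ∎

*Proof of Lemma 2.* The formula for $x'$ follows from $x'=y-\sigma g$. Let $\ell(z)$ be the right side of (19), and put
$$m(z)=f(x)-\delta+\langle p,z-x\rangle,\qquad m'=(1-\theta)m+\theta\ell.$$
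The affine functions $\ell,m,m'$ lie below $f$ on $Q$, and their gradients are $g,p,p'$. Put $D=f(x)-\ell(x)\ge0$.

Since $(1-\theta)p=p'-\theta g$,
$$f(x')=f(x)-D+\frac\sigma2\|g\|^2-\frac\sigma\theta\langle g,p'\rangle=f(x)-D+(1-\theta)^2E-E'.$$
This proves (a).

Next, $m'(x)=f(x)-(1-\theta)\delta-\theta D$ and $m'(x')=m'(x)-2\theta E'$. Therefore
$$f(x')-m'(x')=(1-\theta)(\delta-D)+(1-\theta)^2E-(1-2\theta)E'.\tag{20}$$
Since $D\ge0$, this proves (b).

The left side of (20) is nonnegative, so $D\le\delta+E$. Hence $f(x)-m'(x)\le\delta+\theta E$, which is (d).

For (c), use (a) and the inequality $\frac\sigma\theta\langle p,p'\rangle\le\theta(E+E')$:
$$f(x')-m(x')=\delta+f(x')-f(x)+\frac\sigma\theta\langle p,p'\rangle\le\delta+(1-\theta)(E-E')+\theta^2E.$$

For (e), put $\tau=\sigma(1-\theta)/\theta\le\sigma/\theta$. Since $m(x_*)\le f_*$ and $\tau\|p\|^2/2\le\theta E$,
$$\|y-x_*\|^2-\|x-x_*\|^2=2\tau\Big(\langle p,x_*-x\rangle+\frac\tau2\|p\|^2\Big)\le2\tau\big(\delta+\theta E-(f(x)-f_*)\big).\qquad∎$$
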